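# Worst-case complexity of distributionally robust standard quadratic optimization as a function of the Wasserstein radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Wasserstein ambiguity of radius $\theta$, the distributionally robust standard quadratic optimization problem (DRStQP) minimizes $\mathbf x^\top(\mathsf Q+\theta\mathsf I)\mathbf x$ over the simplex. Bomze, de Vicente, Lisser and Zhang proved this reformulation and observed that solution times peak at intermediate radii. We determine the worst-case cost of approximating it. Let $\mathsf Q$ have order $n$ and entries in $[0,1]$, let the radius be $n^a$ with $0\le a<1$, and ask for absolute accuracy $n^{-b}$ with $b>0$. Under the Almost-Exponential Time Hypothesis, the optimal deterministic running time is $\exp(n^{\kappa+o(1)})$, where
$$\kappa=\min\{a+b,\ 2b,\ 2-2a,\ 1\}.$$
For $b<1$ this exponent first rises and then falls with the radius. The lower bound already holds for unweighted clique instances. We also find the exponent for relative accuracy, which has no peak. Without any hypothesis, we show that the moment hierarchy has a peak too: at absolute accuracy $n^{-1/2}$, its worst-case degree is $\Theta(\sqrt n)$ at radius $0$, $\Theta(n)$ at radius $\sqrt n$, and $2$ at radius $n$.

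**Keywords:** maximum clique problem, approximation scheme, fine-grained complexity, sums of squares

## 1 Introduction

### 1.1 Motivation and historical remarks

The standard quadratic optimization problem (StQP) asks for the minimum of a quadratic form on $\Delta:=\{\mathbf x\in\mathbb R^n_+:\mathbf e^\top\mathbf x=1\}$. Bomze, de Vicente, Lisser and Zhang [7] treat the case where only a sample of the data matrix is available. They hedge against all distributions within Wasserstein distance $\theta$ of the empirical one, with the Frobenius norm as transport cost. By [7, Theorem 3.2], the resulting problem is
$$v(\mathsf Q,\theta):=\min_{\mathbf x\in\Delta}f(\mathbf x),\qquad f(\mathbf x):=\mathbf x^\top(\mathsf Q+\theta\mathsf I)\mathbf x,\tag{DRStQP}$$
where $\mathsf Q$ is the sample mean.

This is again an StQP, and the added term is convex, so one might expect robustness to be computationally free. However, in the clique experiments of [7, Examples 5.2 and 5.6], the solver is fast for small and large radii and slow in between. We ask whether a better algorithm could avoid such a peak and, more generally, what the best possible running time is at each radius.

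The StQP contains the maximum clique problem [19], and diagonal shifts of that formulation were studied in [17, 22]. Bomze and de Klerk [6] gave a polynomial-time approximation scheme; see also [20]. Its error is proportional to the range of the objective, which here grows with $\theta$. Other algorithms rely on sampling [5, 16] or on a small number of negative eigenvalues [10, 24]. Exact solution is NP-hard even with one negative eigenvalue, by a reduction whose gaps can be exponentially small [9].

The usual way to carry a lower bound from sparse to dense instances is to duplicate vertices; compare [12, 14]. For (DRStQP) at absolute accuracy $\delta$, this gives running times roughly exponential in $\min\{1/\delta,\ n/(1+\theta)\}$. That quantity never increases with $\theta$. At $\theta=1/\delta=\sqrt n$ it is about $\sqrt n$, whereas the guarantees of the algorithms above are exponential in $n$. A similar discrepancy between $1/\delta$ and $1/\delta^2$ appears in the bounds for free games in [1]. We close it for the DRStQP with a different construction.

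### 1.2 Notations, contributions and organization of the paper

**Vectors and matrices.** We write $\mathbf e$ for the all-ones vector, $\mathbf 1_X$ for the indicator vector of a set $X$, and $\mathsf E:=\mathbf e\mathbf e^\top$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The grid $\Delta(r):=\{\mathbf z\in\Delta:r\mathbf z\in\mathbb Z^n\}$ has at most $n^r$ points.

**Graphs.** A graph $F$ has adjacency matrix $\mathsf A_F$, independence number $\alpha(F)$ and complement $\overline F$.

**Main contributions.** For data with entries in $[0,1]$, this paper

- constructs clique instances whose hardness gap grows with the radius (Theorem 3.4);
- derives, under the Almost-Exponential Time Hypothesis, the optimal running-time exponents for radii $n^a$ and absolute or relative accuracies $n^{-b}$ (Theorem 4.2);
- shows that the absolute gap survives small noise and a decision-dependent radius, and can occur just below the radius at which the problem becomes convex (Remarks 4.4 and 4.5);
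- shows, under the same hypothesis, that no polynomial-time algorithm achieves a constant absolute accuracy below $1$ at radius $n^a$, $0<a<1$ (Proposition 4.6); and
- proves unconditional degree bounds for the moment hierarchy, which match up to a logarithmic factor when $1+\theta\le n\delta$ (Theorem 5.2).

Section 2 fixes the setting and gives the algorithms. Section 3 contains the construction. Section 4 applies it to running times, and Section 5 to the moment hierarchy.

## 2 Basics in approximating the DRStQP

### 2.1 The setting

Unless stated otherwise, $n\ge2$, $\theta\ge0$, $0<\delta\le1$, and $\mathsf Q$ is symmetric with entries in $[0,1]$. Thus radius and absolute accuracy are measured in units of the data. Note that $v(\mathsf Q,\theta)\ge\theta/n$. Algorithms are deterministic and take rational input. Time bounds omit a factor polynomial in the input length.

**Definition 2.1.** A point $\mathbf x\in\Delta$ has *absolute accuracy* $\delta$ if $f(\mathbf x)\le v(\mathsf Q,\theta)+\delta$. It has *relative accuracy* $\delta$ if $f(\mathbf x)\le(1+\delta)v(\mathsf Q,\theta)$.

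For a graph $G$ with unit weights, the nominal matrix of [7, Section 5] is $\mathsf Q_G:=\frac12\mathsf I+\mathsf A_{\overline G}$. We call it a *clique instance*. It is convenient to work with $F=\overline G$ and
$$\mu_F(t):=\min_{\mathbf x\in\Delta}\mathbf x^\top(\mathsf A_F+t\mathsf I)\mathbf x,\qquad\text{so that}\qquad v(\mathsf Q_G,\theta)=\mu_F(\theta+\tfrac12).$$
The Motzkin–Straus theorem [19] states that
$$\mathbf x^\top(\mathsf I+\mathsf A_F)\mathbf x\ge(\mathbf e^\top\mathbf x)^2/\alpha(F)\qquad\text{for all }\mathbf x\ge\mathbf 0.\tag{1}$$
Consequently $\mu_F(t)=t/\alpha(F)$ for $0<t\le1$.

**Lemma 2.2 (Duplication and padding).** *Let $F'$ arise from $F$ by replacing each vertex with $L$ pairwise nonadjacent copies, and then adding any number of vertices adjacent to all others. For $t>0$,*
$$\min\{\mu_F(t/L),1,t\}\le\mu_{F'}(t)\le\mu_F(t/L).$$

*Proof.* Splitting the mass of a vertex among its copies leaves the adjacency term unchanged, and the equal split minimizes the diagonal term. So the value before padding is $\mu:=\mu_F(t/L)$. A point with mass $\lambda$ on the added vertices has value at least $(1-\lambda)^2\mu+2\lambda(1-\lambda)+\lambda^2\min\{1,t\}$. ∎

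### 2.2 Upper bounds on the running time

In the next result, part (i) is the scheme of [6, 20], part (ii) adapts [5, 16], part (iii) follows the idea of [24], and part (iv) is folklore. Part (v) uses the term $\theta\mathsf I$ to improve the rate of sampling.

**Proposition 2.3.** *Absolute accuracy $\delta$ can be achieved in each of the following times:*

*(i) $n^{O((1+\theta)/\delta)}$;*

*(ii) $n^{O(\delta^{-2}\log n)}$;*

*(iii) $(n/\delta)^{O(\lceil n^2/\theta^2\rceil)}$, if $\theta>0$;*

*(iv) $2^n$, with an exact solution.*

*Moreover, (v) if $\theta>0$, relative accuracy $\delta$ can be achieved in time $n^{O(r)}$, where $r=\lceil\frac n\theta(3\ln(3n)+\frac2\delta)\rceil$.*

*Proof.* Convex quadratic programs are solvable in polynomial time [15]. Each algorithm below lists candidates and returns the best one. Let $\mathbf x^*$ be optimal, with value $v$, and let $\tilde{\mathbf z}\in\Delta(r)$ be the empirical distribution of $r$ independent draws from $\mathbf x^*$. For draws from any $\mathbf x\in\Delta$ we have
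$$\mathbb E[\tilde{\mathbf z}]=\mathbf x,\qquad \operatorname{Cov}[\tilde{\mathbf z}]=(\operatorname{Diag}\mathbf x-\mathbf x\mathbf x^\top)/r.\tag{2}$$

(i) By (2), $\mathbb E[f(\tilde{\mathbf z})]\le v+(1+\theta)/r$. Enumerate $\Delta(r)$ for $r=\lceil(1+\theta)/\delta\rceil$.

(ii) For $r>2\ln(2n)/\delta^2$, Hoeffding's inequality yields $\mathbf z\in\Delta(r)$ with $\|\mathsf Q(\mathbf x^*-\mathbf z)\|_\infty\le\delta/2$. For each grid point $\mathbf z$, minimize $\mathbf x^\top\mathsf Q\mathbf z+\theta\|\mathbf x\|^2$ over the $\mathbf x\in\Delta$ with $\|\mathsf Q(\mathbf x-\mathbf z)\|_\infty\le\delta/2$. On this set the objective differs from $f$ by at most $\delta/2$.

(iii) Since $\|\mathsf Q\|_F\le n$, the negative part of $\mathsf Q+\theta\mathsf I$ has norm at most $n$ and rank at most $p:=\min\{n,\lceil n^2/\theta^2\rceil\}$. An approximate eigendecomposition gives a rational $\mathsf W$ with $p$ rows such that $\mathsf W^\top\mathsf W$ is within $\delta/2$ of this negative part in norm. For every $\mathbf u$, the function
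$$f(\mathbf x)+\tfrac\delta2\|\mathbf x\|^2+\|\mathsf W\mathbf x-\mathbf u\|^2$$
is a convex majorant of $f$. Minimize it for all $\mathbf u$ in a grid of mesh at most $\delta/n$ on $[-n,n]^p$. One of these $\mathbf u$ satisfies $\|\mathsf W\mathbf x^*-\mathbf u\|^2\le\delta/2$.

(iv) A minimizer with minimal support is the unique stationary point of $f$ on the affine hull of its face. Enumerate the faces.

(v) The optimality conditions give $(\mathsf Q\mathbf x^*)_i\le v$ on $\operatorname{supp}\mathbf x^*$. Put
$$U^*:=\{i:(\mathsf Q\mathbf x^*)_i\le4v\},\qquad U:=\{i:(\mathsf Q\tilde{\mathbf z})_i\le2v\}.$$
By Chernoff's bounds, the inclusions $\operatorname{supp}\mathbf x^*\subseteq U\subseteq U^*$ fail with probability at most $ne^{-rv/3}\le1/3$. The variance of $(\mathsf Q\tilde{\mathbf z})_i$ is at most $(\mathsf Q\mathbf x^*)_i/r$. Hence, with probability at least $1/2$,
$$\sum_{i\in U^*}\big(\mathsf Q(\mathbf x^*-\tilde{\mathbf z})\big)_i^2\le8nv/r\le4\theta\delta v.$$
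So some grid point has both properties.

For each $\mathbf z\in\Delta(r)$ and each of the at most $n$ nonempty sublevel sets $U$ of $\mathsf Q\mathbf z$, minimize
$$f_{\mathbf z,U}(\mathbf x):=f(\mathbf x)+\frac1{4\theta}\sum_{i\in U}\big(\mathsf Q(\mathbf x-\mathbf z)\big)_i^2\tag{3}$$
over the face of $\Delta$ indexed by $U$. On that face the quadratic part has matrix $(\mathsf Q_{UU}+2\theta\mathsf I)^2/(4\theta)\succeq0$. For the good pair $(\mathbf z,U)$, the minimum is at most $(1+\delta)v$. ∎

## 3 Hard clique instances for a prescribed radius

Fix an integer $d\ge2$ and $\varepsilon\in(0,1)$. Implied constants in this section depend only on $d$, $\varepsilon$ and the prime $q$ fixed below.

**Definition 3.1.** A *clause graph of size $h$* is a graph $H$ of maximum degree at most $d$, together with a partition of its vertices into $h$ triangles. It is *satisfiable* if $\alpha(H)=h$, and *far from satisfiable* if $\alpha(H)\le(1-\varepsilon)h$.

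A 3-CNF formula with $h$ clauses and boundedly many occurrences per variable gives a clause graph: take one triangle per clause and join contradictory literals. Then $\alpha(H)$ is the largest number of simultaneously satisfiable clauses.

At a large radius, an edge of weight one is too weak to compete with the diagonal. We therefore discard the edges of $H$ and add auxiliary vertices whose elimination recreates them, with weight proportional to the radius. This resembles the mediator gadgets of [21]. Here all entries must be $0$ or $1$, all variables must be nonnegative, and the number of vertices may grow only by a constant factor. For this we use Fourier matrices with random shifts, in the spirit of [2], and limited independence [3].

### 3.1 The construction

Fix a prime $q\ge6d$ and put
$$q_1:=q^2-q+1,\qquad\rho:=\varepsilon/4,\qquad K:=\lceil4q^6/\rho^2\rceil.$$
Let $H$ have size $h$, and let $h$ and $D$ be powers of two with $2\le D\le h$. "Triangle" always refers to the given partition.

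**Blocks.** Color the edges of $H$ by elements of $\mathbb F_q$ so that each triangle meets at most one edge of each color. Greedy coloring works, because an edge conflicts with fewer than $6d$ others.

For each color $c$, the edges of color $c$ link some triangles into disjoint pairs. Pair the remaining triangles arbitrarily, and group the pairs into *blocks* of $D$ triangles. Every edge then lies inside a block of its own color. Counting blocks of different colors separately, there are $R:=qh/D$ blocks, and each vertex lies in $q$ of them.

**Labels.** Let $P$ be the least power of $q$ with $P\ge3qD$, so that $q^2\le P<3q^2D$. Greedily choose $\ell:V(H)\to\mathbb F_P$ injective on every block. Fix an $\mathbb F_q$-linear surjection $\pi=(\pi_1,\pi_2):\mathbb F_P\to\mathbb F_q^2$.

Orient $H$ arbitrarily. If $u$ is the head of an edge of color $c$ with tail $u'$, put $\ell_c(u):=\ell(u')$ and $\iota_c(u):=1$. Otherwise put $\ell_c(u):=\ell(u)$ and $\iota_c(u):=0$. Within a block of color $c$, two distinct vertices have the same label $\ell_c$ exactly when they form an edge of color $c$.

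**Auxiliary vertices.** Each block $X$ receives its own set $Y_X$ of $M:=KqP$ new vertices, indexed by $j=(j_0,j_1,j_2)\in\mathbb F_q\times\mathbb F_P\times\{1,\dots,K\}$. Their total number is $m:=RM=\Theta(h)$. For a *seed* $\xi\in\mathbb F_P^2$, put
$$\varphi_j(w):=j_0+\pi_1(j_1w+\xi_1w^2+\xi_2w^3),\qquad w\in\mathbb F_P.$$
For fixed $\xi$ and uniform $j$, the values $\varphi_j(w)$ are uniform and pairwise independent. For uniform $(j,\xi)$ they are four-wise independent, by polynomial interpolation.

**Edges.** The graph $F_\xi$ consists of $V(H)$, the auxiliary vertices, and the following edges only.

1. Each $Y_X$ is a clique.
2. If $X$ has color $c$, then $j\in Y_X$ is joined to $u\in X$ when $\varphi_j(\ell_c(u))=\iota_c(u)$.
3. Distinct $u,u'$ in a common block of color $c$ are joined when $\pi(\ell(u)\ell(u'))=(c,0)$.

We write vectors as $\mathbf z=(\mathbf x,\mathbf y)$, with $\mathbf x$ indexed by $V(H)$. Put
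$$\mathbf w_X:=\tfrac1q\mathbf 1_X+\mathbf 1_{Y_X},\qquad s:=\sqrt{q_1M}/q,\qquad t_0:=s+1=\Theta(\sqrt D).$$
Then $\sum_X\mathbf w_X=\mathbf e$ and $\sqrt{KP}\le s\le\sqrt M$.

**Lemma 3.2.** *For every seed,*
$$\mathsf A_{F_\xi}+\mathsf I=\sum_X\mathbf w_X\mathbf w_X^\top+s\begin{pmatrix}\mathsf Z&\mathsf B^\top\\ \mathsf B&\mathsf 0\end{pmatrix},$$
*where*
$$\mathsf B^\top\mathbf 1_{Y_X}=\mathbf 0\ \text{ for all }X,\qquad\mathsf B^\top\mathsf B=\mathsf I-\tfrac1{q_1}(\mathsf I+\mathsf A_H),\qquad\|\mathsf Z\|\le\rho/q_1.$$

*Proof.* The lower right block vanishes by rule 1. Let $X$ have color $c$ and let $j\in Y_X$. Then $s\mathsf B_{ju}=1[\varphi_j(\ell_c(u))=\iota_c(u)]-1/q$ for $u\in X$, and $\mathsf B_{ju}=0$ otherwise. Uniformity gives the first assertion. Pairwise independence gives, for $u,u'\in X$,
$$\sum_{j\in Y_X}\mathsf B_{ju}\mathsf B_{ju'}=\frac1{q_1}\cdot\begin{cases}q-1,&u=u',\\-1,&\{u,u'\}\text{ is an edge of }H\text{ of color }c,\\0,&\text{otherwise.}\end{cases}\tag{4}$$
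Here we used $M/(q^2s^2)=1/q_1$; in the middle case the two events are disjoint. Summing over all blocks gives the second assertion.

By rule 3, $s\mathsf Z$ is the sum of a diagonal $0/1$ matrix and of $q$ block-diagonal matrices, one per color. Since $\ell$ is injective on blocks, each diagonal block of color $c$ is a principal submatrix of the $P\times P$ matrix with entries
$$1[\pi(ww')=(c,0)]-q^{-2}=q^{-2}\sum_{\chi\ne1}\overline{\chi(c,0)}\,\chi(\pi(ww')).$$
The sum runs over the nontrivial characters of $\mathbb F_q^2$. Each matrix $(\chi(\pi(ww')))_{w,w'}$ has orthogonal rows of length $\sqrt P$. Therefore
$$\|\mathsf Z\|\le(q\sqrt P+1)/s\le2q/\sqrt K\le\rho/q_1.\qquad∎$$

### 3.2 Role of the independence number

**Proposition 3.3.** *There are a constant $\eta_0\in(0,1)$ and explicit numbers $\tau_1<\tau_0\le2/R$, with $\tau_0-\tau_1=\Theta(\sqrt D/h)$, such that the following holds whenever $|t-t_0|\le\eta_0t_0$.*

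*(a) If $H$ is satisfiable, then $\mu_{F_\xi}(t)\le\tau_1$ for some seed.*

*(b) If $H$ is far from satisfiable, then $\mu_{F_\xi}(t)\ge\tau_0$ for every seed.*

*Proof.* Completing the square in Lemma 3.2 gives
$$\mathbf z^\top(\mathsf A_{F_\xi}+t\mathsf I)\mathbf z=\sum_X(\mathbf w_X^\top\mathbf z)^2+s\,g(\mathbf z)+(t-t_0)\|\mathbf z\|^2,\tag{5}$$
where
$$g(\mathbf z):=\|\mathbf y+\mathsf B\mathbf x\|^2+\tfrac1{q_1}\mathbf x^\top(\mathsf I+\mathsf A_H)\mathbf x+\mathbf x^\top\mathsf Z\mathbf x.$$
The parallelogram law and the formula for $\mathsf B^\top\mathsf B$ yield
$$\begin{aligned}4q_1g(\mathbf z)-\|\mathbf z\|^2={}&(4q_1-2)\|\mathbf y+\mathsf B\mathbf x\|^2+\|\mathbf y+2\mathsf B\mathbf x\|^2\\&+\mathbf x^\top\big((1+\tfrac2{q_1})\mathsf I+4q_1\mathsf Z\big)\mathbf x+(4+\tfrac2{q_1})\,\mathbf x^\top\mathsf A_H\mathbf x.\end{aligned}\tag{6}$$
The first three terms are positive semidefinite, and the last is nonnegative for $\mathbf x\ge\mathbf 0$. Since $t_0\le2s$, the last term of (5) has modulus at most $8q_1\eta_0\,s\,g(\mathbf z)$ on the simplex.

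Put
$$m_0:=m+(1-3\rho)q_1h,\qquad m_1:=m+(1-2\rho)q_1h,$$
$$\tau_0:=\frac1R+(1-8q_1\eta_0)\frac s{m_0},\qquad\tau_1:=\frac1R+(1+8q_1\eta_0)\frac s{m_1}.$$
The numbers $m_0$, $m_1$ and $m_1-m_0$ are all $\Theta(h)$. So a sufficiently small constant $\eta_0$ gives $\tau_0-\tau_1=\Theta(s/h)$. Also $\tau_0\le1/R+s/m\le2/R$.

(b) Let $\mathbf z$ lie in the simplex. The $R$ numbers $\mathbf w_X^\top\mathbf z$ sum to one, so their squares sum to at least $1/R$. Next we use $\mathbf e^\top\mathsf B=\mathbf 0^\top$, the inequality $\|\mathbf x\|^2\le\mathbf x^\top(\mathsf I+\mathsf A_H)\mathbf x$, and (1). Together with Cauchy–Schwarz they give
$$g(\mathbf z)\ge\frac{(\mathbf e^\top\mathbf y)^2}m+\frac{(1-\rho)(\mathbf e^\top\mathbf x)^2}{q_1\alpha(H)}\ge\frac1{m+q_1\alpha(H)/(1-\rho)}\ge\frac1{m_0}.$$
The last step holds because $\alpha(H)\le(1-4\rho)h\le(1-\rho)(1-3\rho)h$. Now (5) proves (b).

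(a) Let $\boldsymbol\sigma$ be the indicator of an independent set of size $h$. We use only the relations
$$\sigma_u^2=\sigma_u,\qquad\sigma_u\sigma_{u'}=0\ \text{ on edges of }H,\qquad\sum_{u\in T}\sigma_u=1\ \text{ on triangles }T.\tag{7}$$
Put $\mathbf x:=q_1\boldsymbol\sigma$ and $\boldsymbol\zeta:=\mathsf B\mathbf x$. The natural choice $\mathbf y=\mathbf e-\boldsymbol\zeta$ may have negative entries, so we take instead
$$y_j:=(1-\zeta_j/2)^2.$$
By Lemma 3.2, (4) and (7), every block satisfies
$$\sum_{u\in X}\sigma_u=D,\qquad\sum_{j\in Y_X}\zeta_j=0,\qquad\sum_{j\in Y_X}\zeta_j^2=q_1(q-1)D.$$
Hence $S:=\mathbf e^\top\mathbf z=q_1h+m+\frac14\|\boldsymbol\zeta\|^2$ depends on neither $\boldsymbol\sigma$ nor $\xi$, and $\mathbf w_X^\top\mathbf z=S/R$ for every block. Since $y_j+\zeta_j=1+\zeta_j^2/4$,
$$g(\mathbf z)\le m+\tfrac12\|\boldsymbol\zeta\|^2+\tfrac1{16}\sum_j\zeta_j^4+(1+\rho)q_1h.\tag{8}$$

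For uniform $\xi$ and uniform $j\in Y_X$, the quantity $s(\mathsf B\boldsymbol\sigma)_j$ is a sum of $D$ four-wise independent centered indicators. Denote their common second and fourth moments by $\nu_2,\nu_4\le1$. Then
$$\mathbb E\big[(s(\mathsf B\boldsymbol\sigma)_j)^4\big]=\nu_4D+3\nu_2^2D(D-1)\le3D^2.\tag{9}$$
Using $M\ge3Kq^2D$, we find a seed with
$$\sum_j\zeta_j^4\le RM\,\frac{q_1^4}{s^4}\,3D^2=\frac{3q_1^2q^5hD}M\le\frac{q_1^2q^3h}K\le\rho q_1h.$$
For this seed, (8) gives $g(\mathbf z)\le2S-m_1\le S^2/m_1$. By (5), the feasible point $\mathbf z/S$ has value at most $\tau_1$. ∎

### 3.3 Arbitrary radius and dimension

In the next theorem, $\omega$ measures the gain over duplication, which corresponds to $\omega=1$. We define $v(\mathsf Q,\theta')$ by the same formula when $\theta'$ is negative.

**Theorem 3.4.** *There are constants $C\ge1$ and $\eta>0$ with the following property. Let $H$ be a clause graph of size $h$, and suppose that*
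$$1\le\omega\le\min\{1+\theta,\sqrt h\},\qquad n\ge Ch(1+\theta)/\omega.$$
*In time polynomial in $n$, one can compute a list of graphs on $n$ vertices and a number $\tau\le C\omega^2/h$ such that, whenever $|\theta'-\theta|\le\eta(1+\theta)$:*

*(a) if $H$ is satisfiable, then $v(\mathsf Q_G,\theta')\le\tau$ for some listed $G$;*

*(b) if $H$ is far from satisfiable, then $v(\mathsf Q_G,\theta')\ge\tau+\omega/(Ch)$ for every listed $G$.*

*Proof.* After adding isolated triangles and halving $\varepsilon$, we may assume that $h$ is a power of two. Put $t:=\theta+\frac12$, $t':=\theta'+\frac12$ and $\eta:=\min\{\eta_0/4,\varepsilon/10\}$. Then $|t'-t|\le2\eta t$, $t'\ge\frac14$ and $\omega\le2t$. Choose a constant $C_0\ge1$ with $t_0\le C_0\sqrt D$ for all $D$.

*Case 1: $\eta_0\omega/(4C_0)\ge\sqrt2$.* Let $D$ be the largest power of two with $\sqrt D\le\eta_0\omega/(4C_0)$. Then $2\le D\le h$, $D=\Theta(\omega^2)$ and $t_0\le\eta_0t/2$. For $L:=\lceil t/t_0\rceil$ we get $(1-\eta_0/2)t_0\le t/L\le t_0$, and hence $|t'/L-t_0|\le\eta_0t_0$.

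Proposition 3.3 therefore applies to $\mu_F(t'/L)$ for the $P^2=O(h^2)$ graphs $F=F_\xi$. Its thresholds are $O(\omega^2/h)$ and differ by $\Theta(\omega/h)$.

*Case 2: otherwise.* Now $\omega=O(1)$. Take $F:=H$ and $L:=\lceil12t\rceil$, so that $\mu_F(t'/L)=t'/(L\alpha(H))$. Suitable thresholds are
$$\tau_1:=(1+2\eta)\frac t{Lh},\qquad\tau_0:=(1-2\eta)(1+\varepsilon)\frac t{Lh}.$$
Both thresholds and their difference are $\Theta(1/h)$.

In either case $\tau_0\le1/6$, and $L$-fold duplication produces $O(h(1+\theta)/\omega)$ vertices. Pad to $n$ vertices and take complements. By Lemma 2.2, both thresholds remain valid. Let $\tau$ be a rational number slightly above $\tau_1$. ∎

We shall use two choices of $\omega$. Define $c_1:=1/(4C^3)$ and
$$k_{\rm abs}:=\min\Big\{\frac{1+\theta}\delta,\ \frac1{\delta^2},\ \frac{n^2}{(1+\theta)^2},\ n\Big\},\qquad k_{\rm rel}:=\min\Big\{\frac n{(1+\theta)\delta},\ \frac{n^2}{(1+\theta)^2},\ n\Big\}.$$

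**Corollary 3.5.** *If $h\le c_1k_{\rm abs}$, then Theorem 3.4 applies with a gap of at least $2\delta$. If $h\le c_1k_{\rm rel}$ and $\delta\le1/(2C^2)$, it applies with a gap of at least $2\delta\tau$.*

*Proof.* In the first case take $\omega=\min\{1+\theta,\sqrt h\}$. Then
$$\frac{Ch(1+\theta)}\omega=C\max\{h,(1+\theta)\sqrt h\}\le n,\qquad\frac\omega{Ch}=\frac1C\min\Big\{\frac{1+\theta}h,\frac1{\sqrt h}\Big\}\ge2\delta.$$
In the second case take $\omega=\min\{1+\theta,\sqrt h,1/(2C^2\delta)\}$. The additional size requirement $2C^3h(1+\theta)\delta\le n$ holds, and $2\delta\tau\le2C\delta\omega^2/h\le\omega/(Ch)$. ∎

## 4 Running time as a function of the radius

### 4.1 Optimal exponents

We use the following hypothesis of Manurangsi [18, Hypothesis 3]. It is weaker than the classical Exponential Time Hypothesis, whose refutation is reported in [18].

**Assumption 4.1 (Almost-Exponential Time Hypothesis).** *For no $\nu>0$ can 3-SAT on $p$ variables be decided in deterministic time $O(2^{p^{1-\nu}})$.*

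Sparsification and Dinur's PCP theorem [11] turn this into a gap statement; see [18, Lemma 4 and Theorem 6]. In our terms, there are constants $d,\varepsilon$ for which Assumption 4.1 implies the following: for no $\nu>0$ can satisfiable clause graphs of size $h$ be distinguished from those far from satisfiable in time $O(2^{h^{1-\nu}})$.

Below, $\theta$ and $\delta$ are rational-valued functions of $n$, computable in time polynomial in $n$.

**Theorem 4.2.** *Let $1+\theta=\Theta(n^a)$ and $\delta=\Theta(n^{-b})$, with fixed $0\le a<1$ and $b>0$. Put*
$$\kappa:=\begin{cases}\min\{a+b,\ 2b,\ 2-2a,\ 1\}&\text{for absolute accuracy},\\ \min\{1-a+b,\ 2-2a,\ 1\}&\text{for relative accuracy}.\end{cases}$$

*(i) For all $\mathsf Q$ with entries in $[0,1]$, accuracy $\delta$ can be achieved in time $\exp(O(n^\kappa\log^2n))$.*

*(ii) Under Assumption 4.1, it cannot be achieved in time $\exp(O(n^{\kappa'}))$ for any $\kappa'<\kappa$, even on clique instances.*

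*Proof.* (i) Take the best algorithm of Proposition 2.3. For relative accuracy and $a>1/2$, part (iii) of that proposition may be run with absolute accuracy $\delta\theta/n$, because $v\ge\theta/n$.

(ii) The relevant quantity $k\in\{k_{\rm abs},k_{\rm rel}\}$ is $\Theta(n^\kappa)$. Given a large clause graph of size $h$, choose $n=\Theta(h^{1/\kappa})$ with $h\le c_1k$. Run the supposed algorithm on every graph provided by Corollary 3.5. If $H$ is satisfiable, some returned point has value strictly below the threshold of Theorem 3.4(b). If $H$ is far from satisfiable, none has.

The total time is $h^{O(1)}\exp(O(h^{\kappa'/\kappa}))$, which contradicts the gap statement. ∎

**Example 4.3.** For absolute accuracy $n^{-1/2}$, the exponents are as follows.

| Radius $\theta$ | $0$ | $n^{1/4}$ | $n^{1/2}$ | $n^{3/4}$ | $n$ |
|---|---|---|---|---|---|
| Lower bound from duplication | $1/2$ | $1/2$ | $1/2$ | $1/4$ | convex |
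| Optimal exponent $\kappa$ | $1/2$ | $3/4$ | $1$ | $1/2$ | convex |

At radius $\sqrt n$, no algorithm has a better exponent than the enumeration of all faces. For general $b<1$, the exponent for absolute accuracy rises from $b$ to $\min\{2b,1\}$ and then falls to $0$. The exponent for relative accuracy never increases with the radius.

**Remark 4.4 (Noise and decision-dependent radius).** Adding a symmetric matrix of norm at most $\eta(1+\theta)$ to $\mathsf Q_G$ keeps the objective between those for the radii $\theta\pm\eta(1+\theta)$. So the gap of Theorem 3.4 persists. The model of [7, Section 5.1] adds $\beta$ times the mean of $N$ matrices from the Gaussian Orthogonal Ensemble. This perturbation has norm at most $3\beta\sqrt{n/N}$ with probability $1-e^{-\Omega(n)}$. It is therefore covered whenever $3\beta\sqrt{n/N}\le\eta(1+\theta)$.

Next consider the radius $\theta(\mathbf x)=\gamma/\mathbf x^\top\mathsf Q\mathbf x$ of [7, Section 5.2]. Take $\mathsf Q=\mathsf Q_G+\lambda\mathsf E$ and $\gamma=\lambda\theta$, with the constant $\lambda=\lceil1/\eta\rceil$. Then $(1-\eta)\theta\le\theta(\mathbf x)\le\theta$ on $\Delta$, and both thresholds shift by $\lambda$. Thus the lower bound for absolute accuracy holds in that model too.

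**Remark 4.5 (Hardness just below convexity).** Take $D=h$ in Proposition 3.3. The instances then have $n=\Theta(h)$ vertices, radius $\theta=s+\frac12=\Theta(\sqrt n)$ and gap $\Theta(n^{-1/2})$. Under Assumption 4.1 they require time $\exp(n^{1-o(1)})$.

Lemma 3.2 gives $\|\mathsf B\|+\|\mathsf Z\|\le1+d/q_1\le1+1/q$. Hence the same instances are convex at radius $(1+1/q)\theta$, and the constant $q$ may be arbitrarily large.

### 4.2 Loss of the approximation scheme

At $\theta=0$, every constant absolute accuracy is attainable in polynomial time. At any radius the barycenter has absolute accuracy $1$, since $f(\mathbf e/n)\le1+\theta/n$. For intermediate radii, this trivial guarantee is the best constant attainable in polynomial time.

We deduce this from [18, Theorem 1]. Under Assumption 4.1, that theorem implies the following for every fixed $\varrho>0$: no polynomial-time algorithm distinguishes graphs with a $k$-clique from graphs in which all $k$-vertex subgraphs have edge density at most $\varrho$. Here $k$ is part of the input.

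**Proposition 4.6.** *Let $\theta=\Theta(n^a)$ with $0<a<1$, and fix $\delta<1$. Under Assumption 4.1, no polynomial-time algorithm achieves absolute accuracy $\delta$ on all clique instances.*

*Proof.* Put $\lambda:=(1-\delta)/3$ and $\varrho:=\lambda^3/16$. Let $G$ have $p$ vertices and let $F:=\overline G$. Bounded $k$ can be handled by enumeration, so assume $k\ge2/\lambda$. Choose $n=p^{O(1)}$ so that $t:=\theta+\frac12$ satisfies $p\le t\le n/p$. For $L:=\lceil t/(\lambda k)\rceil\le t$ we have $t':=t/L\in[\lambda k/2,\lambda k]$.

If $G$ has a $k$-clique, then $\mu_F(t')\le t'/k\le\lambda$.

In the other case we claim that $\mu_F(t')\ge1-\lambda$. We may assume $\mu_F(t')\le1$. The optimality conditions for a minimizer $\mathbf x$ then give $t'x_i\le1$ for all $i$. Thus $t'\mathbf x$ is a convex combination of indicators of sets of size at most $k$. By averaging, a set of at most $2k$ vertices spans at most $2\varrho k^2$ edges. Hence $\mathbf x^\top\mathsf A_G\mathbf x\le4\varrho k^2/t'^2\le\lambda$, and
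$$\mu_F(t')=1-\mathbf x^\top\mathsf A_G\mathbf x+(t'-1)\|\mathbf x\|^2\ge1-\lambda.$$
Lemma 2.2 transfers both bounds to $n$ vertices and radius $\theta$. Since $\lambda+\delta<1-\lambda$, accuracy $\delta$ separates the two cases. ∎

## 5 Unconditional bounds for the moment hierarchy

**Definition 5.1.** Let $r\ge2$. A linear functional $\Lambda$ on polynomials of degree at most $r$ is *feasible* if
$$\Lambda(1)=1,\qquad\Lambda\big((1-\mathbf e^\top\mathbf x)p\big)=0,\qquad\Lambda(\mathbf x^{\boldsymbol\alpha}p^2)\ge0$$
for all polynomials $p$ and monomials $\mathbf x^{\boldsymbol\alpha}$ within the degree bound. Let $v_r(\mathsf Q,\theta)$ be the infimum of $\Lambda(f)$ over feasible $\Lambda$. Let $r^*(n,\theta,\delta)$ be the least $r\ge2$ such that $v_r\ge v-\delta$ for all $\mathsf Q$ with entries in $[0,1]$.

The value $v_r$ dominates every bound with a sum-of-squares certificate of degree $r$, even if the certificate uses products of the constraints.

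We need the following theorem of Grigoriev [13] and Schoenebeck [23]. For a sufficiently large constant $C_2$, draw $C_2p$ random parity equations, each on three of $p$ Boolean variables. With probability tending to one:

- every assignment violates at least $40\%$ of the equations;
- there is a normalized linear functional on polynomials of degree $\Omega(p)$ that is nonnegative on squares and vanishes on multiples of the Boolean constraints and of the equations.

**Theorem 5.2.** *There is an absolute constant $c_2>0$ such that, for all $n\ge2$, $\theta\ge0$ and $0<\delta\le1$,*
$$c_2k_{\rm abs}\le r^*(n,\theta,\delta)\le3+\min\Big\{\frac{1+\theta}\delta,\ \frac{\ln n}{\delta^2},\ \frac n{\theta\delta}\Big\}.$$
*The lower bound holds already for clique instances. In particular, $r^*=\Theta((1+\theta)/\delta)$ whenever $1+\theta\le\min\{1/\delta,n\delta\}$.*

*Proof. Lower bound.* Since $r^*\ge2$, we may assume that $k_{\rm abs}$ is large. Take a random parity system as above, and delete every equation containing a variable with more than $d_0$ occurrences. For a large constant $d_0$, Markov's inequality shows that at most $10\%$ of the equations are deleted, with probability at least $1/2$.

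Write each remaining equation as four clauses. This gives a clause graph $H$ of bounded degree and size $h=\Theta(p)$, which is far from satisfiable with $\varepsilon=1/14$. Choose $p=\Theta(k_{\rm abs})$ so that $h\le c_1k_{\rm abs}$. By Corollary 3.5, every listed graph has $v(\mathsf Q_G,\theta)\ge\tau+2\delta$.

Let $\sigma_u$ be the polynomial of degree at most three indicating that $u$ is the first true literal of its clause. On added isolated triangles, take $\boldsymbol\sigma=(1,0,0)$. The relations (7) hold modulo the constraints of the parity system. We thus obtain a normalized functional $\Lambda_0$ of degree $\Omega(h)$ in $\boldsymbol\sigma$ that is nonnegative on squares and vanishes on multiples of (7).

Consider the point used for satisfiable graphs in Theorem 3.4: it is $\mathbf z/S$ in Case 1 and $\boldsymbol\sigma/h$ in Case 2, split equally among copies and padded with zeros. After writing $\sigma_u$ as $\sigma_u^2$ in the coordinates of $V(H)$, every coordinate is the square of an affine function of $\boldsymbol\sigma$. The coordinates sum to one modulo (7). Substituting them and applying $\Lambda_0$ therefore defines a feasible functional $\Lambda$ of degree $\Omega(h)$.

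We claim that $\Lambda(f)\le\tau$ for some listed graph. In Case 2 this is immediate from (7). In Case 1, the proof of Proposition 3.3(a) uses only three kinds of steps:

- identities of bounded degree modulo (7);
- nonnegativity of positive semidefinite quadratic forms, in (6) and (8);
- averaging over the seed.

All three remain valid under $\Lambda_0$, provided (9) is an identity modulo (7). To check this, expand the fourth power. Monomials containing both ends of an edge vanish. In the others, distinct vertices have distinct labels $\ell_c$, so four-wise independence applies. What remains is
$$\nu_4\sum_{u\in X}\sigma_u+3\nu_2^2\sum_{u,u'\in X,\ u\ne u'}\sigma_u\sigma_{u'}\equiv\nu_4D+3\nu_2^2D(D-1).$$
This proves the claim. Hence some listed graph has $v_r\le\tau\le v-2\delta$ for a degree $r=\Omega(k_{\rm abs})$.

*Upper bounds.* For $\mathbf z\in\Delta(r)$, let $p_{\mathbf z}(\mathbf x)$ be the probability that $r$ draws from $\mathbf x$ have empirical distribution $\mathbf z$. It is a positive multiple of a monomial of degree $r$. A feasible functional takes equal values on polynomials that agree on $\Delta$.

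First let $\Lambda$ be feasible of degree $r$. By (2) and $\Lambda(f)\ge0$,
$$v\le\sum_{\mathbf z}\Lambda(p_{\mathbf z})f(\mathbf z)\le\Lambda(f)+\frac{1+\theta}r.$$

Next let $\Lambda$ have degree $r+2$, let $\theta>0$, and let $f_{\mathbf z}$ be the function (3) with $U=\{1,\dots,n\}$. It is convex and at least $v$ on $\Delta$. Expanding at its minimizer writes $f_{\mathbf z}-v$ as a sum of squares of affine functions plus an affine function that is nonnegative on $\Delta$. Thus $\Lambda(p_{\mathbf z}(f_{\mathbf z}-v))\ge0$. Summing over $\mathbf z$ and using (2) gives
$$v\le\Lambda(f)+\frac1{4\theta r}\Lambda\Big(\sum_ix_i(\mathsf Q^2)_{ii}-\|\mathsf Q\mathbf x\|^2\Big)\le\Lambda(f)+\frac n{4\theta r}.$$

The remaining bound uses correlation rounding [4, 8]. For $\Lambda$ of degree $r+2$, the numbers $\Lambda(x_{i_1}\cdots x_{i_{r+2}})$ form the joint law of random indices $I_1,\dots,I_{r+2}$. By the chain rule, there is $j\in\{0,\dots,r\}$ for which the mutual information of $I_{j+1}$ and $I_{r+2}$, given $I_1,\dots,I_j$, is at most $(\ln n)/(r+1)$.

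Let $\mathsf X$ be their conditional joint law and let $\mathbf u:=\mathsf X\mathbf e\in\Delta$. Feasibility gives $\mathsf X\succeq\mathbf u\mathbf u^\top$. Therefore $v\le f(\mathbf u)$, and $f(\mathbf u)$ exceeds $\operatorname{tr}((\mathsf Q+\theta\mathsf I)\mathsf X)$ by at most the total variation distance between $\mathsf X$ and $\mathbf u\mathbf u^\top$. Averaging and applying Pinsker's and Jensen's inequalities yields
$$v\le\Lambda(f)+\sqrt{\frac{\ln n}{2(r+1)}}.$$
Solving the three estimates for $r$ proves the upper bound. Finally, $k_{\rm abs}=(1+\theta)/\delta$ in the range of the last assertion. ∎

For $\delta=n^{-1/2}$, the theorem gives $r^*=\Theta(\sqrt n)$ at $\theta=0$ and $r^*=\Theta(n)$ at $\theta=\sqrt n$. For $\theta\ge n$ the objective is convex, and $r^*=2$.

## 6 Conclusion

The reformulation in [7] preserves the form of the StQP, but the cost of approximating it depends strongly on the radius. Under the Almost-Exponential Time Hypothesis, Theorem 4.2 gives the optimal exponent for every radius $n^a$ with $0\le a<1$ and every accuracy $n^{-b}$ with $b>0$. For absolute accuracy with $b<1$, this exponent peaks at intermediate radii. Theorem 5.2 establishes such a peak for the moment hierarchy unconditionally.

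These are asymptotic worst-case statements with large constants, so they do not predict solver times on the small random instances of [7]. The exact order of $r^*$ for $1+\theta>n\delta$ is not determined here.
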